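# Sharp Noise Threshold and Transient Time of Coupled Distributed Stochastic Approximation with a Learned Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents who minimize a regularized convex loss by the coupled distributed stochastic approximation (CDSA) algorithm of Yang and Lei, while learning the regularization parameter from noisy data. We ask how light the learning noise $\zeta$ must be for the mean-squared error to keep the rate $\mathcal O(\frac1{nk})$. Finite moments of all orders are not enough. We identify a constant $\kappa$ such that the rate holds if $\mathbb E e^{\lambda\sqrt{|\zeta|}}<\infty$ for some $\lambda>2\kappa$, while the error grows at least exponentially if $\mathbb P(\zeta>z)\ge e^{-\lambda\sqrt z}$ for all large $z$ and some $\lambda<2\kappa$. If the agents share the regularizer equally, $\kappa$ is proportional to $n^{-1/2}$ on every network. Otherwise it can depend on the network, and CDSA can diverge where the centralized algorithm converges. Under finite variance alone the rate still holds in probability, but the worst-case transient time at confidence $1-\delta$ is $\exp\big(\Theta((n\delta)^{-1/3})\big)$.

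## 1. Introduction

In misspecified distributed optimization, agents optimize a decision while still estimating a parameter of their objective. Yang and Lei [1] proposed CDSA for this task. Assuming finite noise variances, they obtain a mean-squared error of order $1/(nk)$, with the network appearing only in higher-order terms.

Their analysis requires convexity and smoothness constants that are uniform in the parameter. Both of their experiments, however, concern an unknown regularization parameter. Such a parameter multiplies the decision variable, so no uniform constants exist. The experiments do not show the consequences, because their learning problems contain no noise. This paper determines what happens to the same model when learning is stochastic.

### 1.1. Problem Formulation

The computational problem and the learning problem are

$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(x,\theta_*),\qquad f_i(x,\theta)=F_i(x)+\frac{c_i\theta}{2}\|x\|^2, \tag{1}$$

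$$\theta_*=\arg\min_{\theta\in\mathbb R}\ \frac1n\sum_{i=1}^n h_i(\theta),\qquad h_i(\theta)=\frac12(\theta-a_i)^2. \tag{2}$$

The number $c_i>0$ is agent $i$'s share of the regularizer, and $\frac1n\sum_i c_i=1$. The shares do not affect the solution $x_*$ of (1). After rescaling, the ridge and logistic regression problems of [1] have this form with all $c_i=1$.

### 1.2. Prior Work

*Coupled schemes.* Simultaneous learning and optimization was analyzed by Jiang and Shanbhag [2], and over networks by Kannan, Nedić and Shanbhag [3] and in [1]. These works use regularity constants that are uniform over the admissible parameters. For a known objective, the influence of the network is quantified in [4,5].

*Multiplicative noise.* Chen, Maguluri and Zubeldia [6] obtain Weibull tails for stochastic approximation with bounded multiplicative noise, and [7] extends this line to Markovian and heavy-tailed noise. For unbounded multipliers driven by a time-homogeneous Markov chain, Durmus et al. [8] and Borkar et al. [9] give sufficient drift conditions for moment bounds. The closest earlier result is an example in [9], driven by a queue, whose iterates converge while their second moment diverges.

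*Rare events.* Deducing moment divergence from a rare explosive event is familiar from the Euler scheme [10]. Charging a path the sum of fractional powers of its jumps comes from large deviations for Weibull increments [11]. We use both ideas, as well as the normalization behind push-sum [12].

### 1.3. Gaps and Motivation

In CDSA the multiplier is itself a stochastic approximation iterate. It is unbounded, and its memory grows with time. To our knowledge, the results above do not cover it, and three questions are open:

(i) Which noise condition is necessary and sufficient for the mean-square rate?

(ii) Is the network still asymptotically irrelevant?

(iii) What remains true under the finite-variance assumption of [1]?

### 1.4. Outline and Contributions

Table 1 compares our results with the closest ones.

**Table 1.** Comparison with earlier work.

| Paper | Distributed | Random multiplier | Condition for moment bounds |
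|---|---|---|---|
| [1] | yes | bounded | sufficient |
| [6] | no | bounded | sufficient |
| [8] | no | unbounded, Markov | sufficient |
| [9] | no | unbounded, Markov | sufficient, with a counterexample |
| This paper | yes | unbounded, learned | sharp exponent and constant |

(1) We find the critical tail $e^{-2\kappa\sqrt z}$, including its constant. Divergence for heavier tails occurs on every admissible instance (Theorem 4.1).

(2) We evaluate $\kappa$ for equal shares. For unequal shares, a sparse network can increase it by a factor of order $\sqrt n$, so asymptotic network independence fails (Proposition 4.2 and Corollary 4.3).

(3) We determine the logarithm of the transient time under finite variance, up to constant factors (Theorem 4.4).

Informally, a sample of size $z\approx m^2$ at time $m$ moves the parameter estimate by about $m$. The decision is then multiplied by a constant larger than one for about $m$ steps. This amplifies it by $e^{c\sqrt z}$, and diminishing stepsizes undo the damage only at a polynomial rate.

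Section 2 gives the algorithm and assumptions, and Section 3 the auxiliary results. Section 4 proves the main results. Sections 5 and 6 contain examples and conclusions.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $c=(c_i)$ and $C=\operatorname{diag}(c)$. The extreme shares are $c_{\min}\le1\le c_{\max}$. Inequalities between vectors or matrices are entrywise. Implicit constants may depend on the problem, network, stepsizes, initial values and variance bounds. They depend further on the noise law only where an additional tail or moment hypothesis is made.

## 2. Algorithm and Assumptions

### 2.1. Algorithm Set Up

We start the clock at an integer $K$, from deterministic initial values, and use $\alpha_k=\alpha/k$ and $\gamma_k=\gamma/k$. This is the stepsize policy of [1] with a shifted index. With gradient noises $\xi_j(k)$ and $\zeta_j(k)$, CDSA reads

$$x_i(k+1)=\sum_j w_{ij}\Big[x_j(k)-\alpha_k\big(\nabla F_j(x_j(k))+c_j\theta_j(k)x_j(k)+\xi_j(k)\big)\Big],$$

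$$\theta_i(k+1)=\sum_j w_{ij}\Big[\theta_j(k)-\gamma_k\big(\theta_j(k)-a_j+\zeta_j(k)\big)\Big].$$

Put $d_i(k)=\theta_*-\theta_i(k)$ and $g_i(k)=\nabla_xf_i(x_i(k),\theta_*)+\xi_i(k)$. Then

$$x_i(k+1)=\sum_j w_{ij}\big[(1+\alpha_kc_jd_j(k))\,x_j(k)-\alpha_kg_j(k)\big], \tag{3}$$

$$d(k+1)=W\big[(1-\gamma_k)d(k)+\gamma_k(\zeta(k)+\theta_*\mathbf 1-a)\big]. \tag{4}$$

### 2.2. Assumptions

The following assumptions hold throughout.

**Assumption 2.1 (Functions).** Each $f_i(\cdot,\theta_*)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $x_*\ne0$.

Let $\mathcal Z$ be the $\sigma$-algebra generated by all the learning noise. Let $\mathcal F(k)$ be generated by $\mathcal Z$ and the $\xi_j(l)$ with $l<k$.

**Assumption 2.2 (Noise).**

(a) The $\zeta_i(k)$ are independent and centered, with variances at most $\sigma_\theta^2$, where $\sigma_\theta>0$.

(b) Given $\mathcal F(k)$, the vectors $\xi_1(k),\dots,\xi_n(k)$ are independent and centered, and $\mathbb E[\|\xi_i(k)\|^2\mid\mathcal F(k)]\le\sigma_x^2(1+\|x_i(k)\|^2)$.

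Conditioning on $\mathcal Z$ reflects the independence of the two data streams, which is also assumed in [1].

**Assumption 2.3 (Network and stepsizes).** The matrix $W$ is nonnegative and doubly stochastic, with $\rho_w=\|W-\mathbf 1\mathbf 1^T/n\|_2<1$. Moreover $\alpha\mu\ge2$ and $1<\gamma<K$.

The choice $W=\mathbf 1\mathbf 1^T/n$ gives the centralized algorithm. With $B=L+\sigma_x+\max_i\|\nabla F_i(0)\|$, the assumptions imply

$$\mathbb E[\|g_i(k)\|^2\mid\mathcal F(k)]^{1/2}\le B(1+\|x_i(k)\|),\qquad \big|[W^s]_{ij}-\tfrac1n\big|\le\rho_w^s\quad(s\ge1). \tag{5}$$

We measure the error by

$$\mathcal E(k)=\frac1n\sum_i\|x_i(k)-x_*\|^2,\qquad \Delta(k)=\mathbb E[\mathcal E(k)\mid\mathcal Z].$$

The constant in our rates, which we do not optimize, is

$$Q=48\alpha\gamma\mu^{-1}\|x_*\|^2\sigma_\theta^2+\alpha^2(1+2\|x_*\|^2)\sigma_x^2 .$$

## 3. Auxiliary Results

### 3.1. Preliminary Bound

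Solving (4) gives

$$d(k)=d^0(k)+\sum_{m=K}^{k-1}b_{k,m}W^{k-m}\zeta(m),\qquad b_{k,m}=\frac\gamma m\prod_{l=m+1}^{k-1}\Big(1-\frac\gamma l\Big). \tag{6}$$

The deterministic part satisfies $\|d^0(k)\|=\mathcal O(1/k)$, because $\gamma>1$ and $\theta_*\mathbf 1-a$ has mean zero. Taking logarithms of the product shows that, uniformly in $k>m$,

$$b_{k,m}\le(1+\tfrac1m)^\gamma\,\gamma m^{\gamma-1}k^{-\gamma},\qquad b_{k,m}=(1+\mathcal O(\tfrac1m))\,\gamma m^{\gamma-1}k^{-\gamma}. \tag{7}$$

Let $\mathcal G_s\in\mathcal Z$ be the event that $\|d(l)\|_\infty\le\mu/(4c_{\max})$ for all $l\ge s$. The first lemma is proved in Appendix A.

**Lemma 3.1.** We have
$$\mathbb E\|d(k)\|_\infty^2\le\frac{16\gamma\sigma_\theta^2}{nk}+\mathcal O(k^{-2}),\qquad \mathbb P(\mathcal G_s^c)=\mathcal O(1/s).$$
If the learning noise is i.i.d. with all moments finite, then $\mathbb P(\mathcal G_s^c)$ decays faster than every power of $s$.

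To bound the decisions, define

$$M_k=W\big(I+\alpha_k\operatorname{diag}(c_i|d_i(k)|)\big),\qquad \Pi(k)=\|M_{k-1}\cdots M_K\mathbf 1\|_\infty\ge1 .$$

**Lemma 3.2.** We have $\Delta(k)\le\mathcal O(k^{2\alpha B})\,\Pi(k)^2$.

*Proof.* Let $X_i(k)=1+\mathbb E[\|x_i(k)\|^2\mid\mathcal Z]^{1/2}$. Minkowski's inequality, (3) and (5) give $X(k+1)\le(1+\alpha_kB)M_kX(k)$. Iterating proves the claim. ∎

### 3.2. Supporting Lemmas

Once the parameter estimates stay close to $\theta_*$, the separation into optimization and consensus errors used in [1,4] applies. Appendix B proves the following form of it.

**Lemma 3.3.** There are a constant $s_0$ and random variables $\Xi(k)\ge0$, with $\mathbb E\,\Xi(k)\le\frac{4Q}{nk}+\mathcal O(k^{-5/4})$, such that for $k\ge s\ge s_0$,
$$\Delta(k)\le(s/k)^{5/4}\Delta(s)+\Xi(k)\quad\text{on }\mathcal G_s .$$

We now define the threshold constant. For $u\ge0$, let $r(u)$ be the spectral radius of $W(I+uC)$. It is continuous and nondecreasing, and the row sums give

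$$1+c_{\min}u\le r(u)\le1+c_{\max}u. \tag{8}$$

A *pattern* is a finite list of pairs $(t_j,z_j)$, $1\le j\le J$, with $0<t_1\le\dots\le t_J$ and $z_j>0$. It represents shocks of sizes $z_j$ at times $t_j$. Its *profile* and *gain* are

$$u(t)=\frac{\alpha\gamma}{n}\sum_{j:\,t_j<t}z_j\,t_j^{\gamma-1}t^{-1-\gamma},\qquad H(T)=\int_0^T\log r(u(t))\,dt .$$

Define

$$\kappa=\sup_{\text{patterns}}\ \frac{H(\infty)}{\sum_j\sqrt{z_j}}. \tag{9}$$

Proposition 4.2 shows directly from this definition that $0<\kappa<\infty$.

The next lemma, proved in Appendix C, connects (9) to the algorithm. Consider $J$ shocks of sizes $Z_j>0$, received by agents $i_j$ at integer times $m_j\ge K$. By (6), their contribution to $d_i(k)$ is
$$\hat d_i(k)=\sum_{j:\,m_j<k}b_{k,m_j}Z_j[W^{k-m_j}]_{i\,i_j}.$$
Put

$$u_k=\frac{\alpha_k}n\sum_i\hat d_i(k),\qquad D_k=I+\alpha_k\operatorname{diag}(c_i\hat d_i(k)),\qquad v(K)=\mathbf 1,\quad v(k+1)=WD_kv(k). \tag{10}$$

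**Lemma 3.4.** There is a constant $A_1$, depending only on $W$ and $C$, such that for all $i$ and $k$,

$$-A_1J\big(1+\log(1+\max_lu_l)\big)\le\log v_i(k)-\sum_{l=K}^{k-1}\log r(u_l)\le A_1J. \tag{11}$$

Moreover,

$$\sum_{l\ge K}\log r(u_l)\le\kappa\sum_j(1+1/m_j)^{\gamma/2}\sqrt{Z_j}. \tag{12}$$

### 3.3. Uniform Bound

We control $\Pi(k)$ first under a tail hypothesis and then under finite variance alone.

**Lemma 3.5.** Suppose the learning noise is i.i.d. and $\mathbb Ee^{\lambda\sqrt{|\zeta|}}<\infty$. If $0<q<\lambda/\kappa$, then $\mathbb E\,\Pi(k)^q$ grows at most polynomially in $k$.

*Proof.* Choose $m_0$ so that $\kappa'=(1+1/m_0)^{\gamma/2}\kappa$ satisfies $q\kappa'<\lambda$. Call $\zeta_i(m)$ *large* if $m\ge m_0$ and $|\zeta_i(m)|>m$.

Bound $|d(l)|$ by taking absolute values termwise in (6). Since $1+y+y'\le(1+y)(1+y')$ for $y,y'\ge0$, any term can be removed from the matrix product at the price of a scalar factor. The factor for $d^0$ is bounded. For one sample of modulus $z$ at time $m$, the logarithm of the factor is at most
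$$\sum_{l>m}\log(1+c_{\max}\alpha_lb_{l,m}z).$$
By (7), this sum is $\mathcal O(z/m)$. For $m<m_0$ it is also $\mathcal O(z^{1/(1+\gamma)})$, by comparison with an integral.

Remove all samples that are not large, and apply Lemma 3.4 to the rest. For a constant $A$ we get
$$\log\Pi(k)\le A+\sum_{m=K}^{k-1}\sum_i\psi_m(|\zeta_i(m)|),\qquad
\psi_m(z)=\begin{cases}Az^{1/(1+\gamma)},&m<m_0,\\ Az/m,&m\ge m_0,\ z\le m,\\ A+\kappa'\sqrt z,&m\ge m_0,\ z>m.\end{cases}$$

For $m<m_0$, the expectation $\mathbb Ee^{q\psi_m(|\zeta|)}$ is finite because $\gamma>1$. For $m\ge m_0$,
$$\mathbb Ee^{q\psi_m(|\zeta|)}\le1+\frac{e^{qA}}m\,\mathbb E\big[|\zeta|e^{q\kappa'\sqrt{|\zeta|}}\big]=1+\mathcal O(1/m).$$
Multiplying these bounds, by independence, completes the proof. ∎

**Lemma 3.6.** Let $\tau=\big(576c_{\max}^2\alpha^2\gamma\sigma_\theta^2/(n\delta)\big)^{1/3}$. There is $\delta_0>0$, independent of the noise law, such that for $\delta\le\delta_0$ and $k\ge e^{37\tau}$,

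$$\mathbb P\Big(\mathcal E(k)>\frac{16Q}{n\delta k}\Big)\le\delta. \tag{13}$$

In particular, $x_i(k)\to x_*$ in probability, uniformly over the noise laws allowed by Assumption 2.2.

*Proof.* Use $\log(1+y)\le\log(1+b)+y/(1+b)$ with $b=\tau^2/l^2$. Since $\int_0^\infty\log(1+\tau^2/t^2)\,dt=\pi\tau$, for every $k$ we obtain
$$\log\Pi(k)\le\sum_{l\ge K}\log\big(1+c_{\max}\alpha_l\|d(l)\|_\infty\big)\le\pi\tau+Y,\qquad Y=c_{\max}\alpha\sum_{l\ge K}\frac{l\,\|d(l)\|_\infty}{l^2+\tau^2}.$$

As $\tau\to\infty$, we have $\sum_l\sqrt l/(l^2+\tau^2)\sim\pi/\sqrt{2\tau}$ and $\sum_l1/(l^2+\tau^2)=\mathcal O(1/\tau)$. Lemma 3.1 and Minkowski's inequality therefore give, for small $\delta$,
$$(\mathbb EY^2)^{1/2}\le12c_{\max}\alpha\sigma_\theta\sqrt{\gamma/(n\tau)}.$$
Hence $\mathbb P(Y>\tau)\le\delta/4$.

Choose $s\ge s_0$ with $s=\mathcal O(1/\delta)$ and $\mathbb P(\mathcal G_s^c)\le\delta/4$. Let $\mathcal H=\mathcal G_s\cap\{Y\le\tau\}\in\mathcal Z$. Lemmas 3.2 and 3.3 give
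$$\mathbb E[\mathcal E(k)1_{\mathcal H}]\le\frac{4Q}{nk}+\mathcal O\big(\delta^{-5/4-2\alpha B}\big)e^{9\tau}k^{-5/4}.$$
For small $\delta$ and $k\ge e^{37\tau}$, this is at most $8Q/(nk)$. Markov's inequality and $\mathbb P(\mathcal H^c)\le\delta/2$ give (13). ∎

### 3.4. Lower Bound

The last lemma shows that the nonlinear, noisy iteration realizes the gain of a pattern and then recovers only polynomially. Its proof is in Appendix D. Put $B_1=24\alpha B(1+8/\|x_*\|)$.

**Lemma 3.7.** Fix a pattern, $T\ge2t_1$ and $\epsilon>0$. For real $N$, put $m_j=\lceil Nt_j\rceil+j$. Suppose that $\zeta_{i_j}(m_j)=Z_j\ge N^2z_j$ are deterministic, and that all other noise satisfies Assumption 2.2.

There is $N_0$, independent of the $Z_j$, the $i_j$ and the noise law, such that for $N\ge N_0$ and $TN\le k\le\exp\big(NH(2t_1)/(2B_1)\big)$,
$$\mathbb P\Big(\min_i\|x_i(k)\|\ge k^{-B_1}e^{N(H(T)-\epsilon)}\Big)\ge\frac12 .$$

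## 4. Main Results

We first locate the threshold, then study its dependence on the network, and finally determine the transient time.

### 4.1. Mean-Square Threshold

**Theorem 4.1.** Let the $\zeta_i(k)$ be i.i.d. copies of $\zeta$.

(a) If $\mathbb Ee^{\lambda\sqrt{|\zeta|}}<\infty$ for some $\lambda>2\kappa$, then
$$\mathbb E\,\mathcal E(k)\le\frac{4Q}{nk}+o\Big(\frac1k\Big).$$

(b) If $\mathbb P(\zeta>z)\ge e^{-\lambda\sqrt z}$ for some $\lambda<2\kappa$ and all large $z$, then
$$\liminf_{k\to\infty}\frac1k\log\mathbb E\,\mathcal E(k)>0 .$$

*Proof.* (a) Choose $2<q<\lambda/\kappa$. By Lemmas 3.2 and 3.5, $\|\Delta(k)\|_{L^{q/2}}=\mathcal O(k^A)$ for some $A>0$. Take $s=\lceil k^\eta\rceil$, where $0<\eta(A+5/4)<1/4$. Lemma 3.3 and Hölder's inequality give
$$\mathbb E\,\mathcal E(k)\le(s/k)^{5/4}\,\mathbb E\Delta(s)+\mathbb E\,\Xi(k)+\|\Delta(k)\|_{L^{q/2}}\,\mathbb P(\mathcal G_s^c)^{1-2/q}.$$
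The first term is $o(1/k)$ by the choice of $\eta$. The last is $o(1/k)$ by Lemma 3.1.

(b) By (9), there are a pattern and $T>2t_J$ such that
$$4\epsilon:=2H(T)-\lambda\sum_j\sqrt{z_j}>0 .$$
Let $N=k/T$. The times $m_j$ of Lemma 3.7 are distinct. For large $k$, the event that $\zeta_1(m_j)>N^2z_j$ for all $j$ therefore has probability at least $\exp(-\lambda N\sum_j\sqrt{z_j})$.

Condition on the values of these $J$ samples and apply Lemma 3.7. For every agent,
$$\mathbb E\|x_i(k)\|^2\ge\tfrac12k^{-2B_1}\exp\Big(2N(H(T)-\epsilon)-\lambda N\sum_j\sqrt{z_j}\Big)=\tfrac12k^{-2B_1}e^{2\epsilon k/T}.\qquad∎$$

The threshold does not depend on the losses $F_i$, the computational noise or the initial values.

**Remark 1.** Keeping the regularization parameter nonnegative does not remove the obstruction. Let $\theta_*\ge0$ and $W=\mathbf 1\mathbf 1^T/n$, and use $\max(\theta_j(k),0)$ in the decision update. This replaces $d_j$ in (3) by a number of no larger modulus, so Lemmas 3.2, 3.3 and 3.6 remain valid.

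By (7), for a large constant $A$, a sample $\zeta_1(m)\le-Am^2$ contributes at most $-4$ to $\alpha_kd_i(k)$ for $m<k\le2m$. Given this sample, with probability tending to one, $\|x_i(m+1)\|\ge\|x_*\|/2$. By Lemma 3.1, (5) and a union bound, the rest of $\alpha_kd_i(k)$ and the ratios $\alpha_k\|g_j(k)\|/(1+\|x_j(k)\|)$ are also uniformly small with probability tending to one.

The norm of the common decision then at least doubles at each of these steps, so
$$\mathbb E\|x_i(2m+1)\|^2\ge\tfrac18\|x_*\|^2\,4^m\,\mathbb P(\zeta\le-Am^2)$$
for large $m$. A bounded mean-squared error still requires a tail of the form $e^{-\lambda\sqrt z}$.

### 4.2. Influence of the Network

Define
$$\Psi(\gamma)=\sup_{y>0}\frac1{\sqrt y}\int_1^\infty\log(1+yt^{-1-\gamma})\,dt,\qquad \kappa_0=\sqrt{\frac{\alpha\gamma}n}\,\Psi(\gamma).$$
Since $\log(1+y)\le\sqrt y$, we have $0<\Psi(\gamma)\le2/(\gamma-1)$. By dominated convergence, the ratio tends to zero as $y\to0$ and as $y\to\infty$. The supremum is therefore attained.

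**Proposition 4.2.**

(a) We have $\sqrt{c_{\min}}\,\kappa_0\le\kappa\le\sqrt{c_{\max}}\,\kappa_0$.

(b) If $c=\mathbf 1$ or $W=\mathbf 1\mathbf 1^T/n$, then $\kappa=\kappa_0$, and a single shock attains (9).

(c) If $W$ is symmetric and $\chi=\frac1n(c-\mathbf 1)^TW(c-\mathbf 1)>0$, then $\kappa>\kappa_0$.

(d) For every $i$, we have $\kappa^2\ge\alpha\gamma w_{ii}c_i/(3\cdot2^{1+\gamma}n)$.

*Proof.* Suppose $r(u)$ is replaced in (9) by $1+bu$, with $b>0$. The function $\log(1+bu)$ is subadditive, so the gain of a pattern is at most the sum of the gains of its shocks. A single shock $(t_1,z_1)$ has gain
$$t_1\int_1^\infty\log(1+yt^{-1-\gamma})\,dt,\qquad y=\frac{b\alpha\gamma z_1}{nt_1^2}.$$
The supremum is thus $\sqrt b\,\kappa_0$, and one shock attains it. Now (a) follows from (8). Part (b) follows because $r(u)=1+u$ in both cases.

For (c), let $D=I+uC$. The Rayleigh quotient of $D^{1/2}WD^{1/2}$ at $D^{1/2}\mathbf 1$ gives
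$$r(u)\ge\frac{(D\mathbf 1)^TW(D\mathbf 1)}{\mathbf 1^TD\mathbf 1}=1+u+\frac{\chi u^2}{1+u}.$$
The shock that attains $\kappa_0$ therefore has a strictly larger gain.

For (d), take one shock with $t_1=1$ and $\alpha\gamma z_1/n=3\cdot2^{1+\gamma}/(w_{ii}c_i)$, assuming $w_{ii}>0$. Then $r(u(t))\ge w_{ii}c_iu(t)\ge3$ on $(1,2)$. Hence $H(\infty)\ge1$ and $\kappa\ge z_1^{-1/2}$. ∎

**Corollary 4.3.** Let the learning noise be i.i.d. and symmetric, and put $\lambda_\zeta=\sup\{\lambda\ge0:\mathbb Ee^{\lambda\sqrt{|\zeta|}}<\infty\}$.

(a) With equal shares, on every network, the rate of Theorem 4.1(a) holds if $\lambda_\zeta>2\kappa_0$, and $\sup_k\mathbb E\,\mathcal E(k)=\infty$ if $\lambda_\zeta<2\kappa_0$.

(b) Let $W$ be symmetric and positive definite, and let the shares be unequal. There is a noise law with all moments finite for which the centralized algorithm has mean-squared error $\mathcal O(\frac1{nk})$, while that of CDSA on $W$ grows at least exponentially.

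*Proof.* (a) Only divergence needs an argument. Choose $\lambda_\zeta<\lambda<2\kappa_0$. By symmetry, $\mathbb P(\zeta>z)\ge e^{-\lambda\sqrt z}$ along some sequence $z\to\infty$. Repeat the proof of Theorem 4.1(b) along this sequence, using the optimal single shock, $N=\sqrt{z/z_1}$ and $k=\lceil TN\rceil$.

(b) Here $\chi>0$, so $\kappa>\kappa_0$. Take $\mathbb P(|\zeta|>z)=e^{-\lambda\sqrt z}$ with $2\kappa_0<\lambda<2\kappa$, and apply Theorem 4.1 to each network. ∎

**Remark 2.** The gap can be large. On a cycle with weights $1/3$ and $c_1=n/2$, Proposition 4.2 gives $\kappa=\Theta(1)$ as $n$ grows with $\alpha,\gamma$ fixed. The centralized constant is $\kappa_0=\Theta(n^{-1/2})$.

### 4.3. Transient Time

Under finite variance alone there is no mean-square rate, so we define the transient time in probability. Let $K_T(\delta)$ be the least $k_0\ge K$ such that (13) holds for all $k\ge k_0$ and all noise laws satisfying Assumption 2.2. If the rate of Theorem 4.1(a) held uniformly over these laws, Markov's inequality would keep $K_T(\delta)$ bounded as $\delta\to0$.

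**Theorem 4.4.** There are $A_-,A_+>0$, depending only on $\alpha,\gamma,B,\|x_*\|,c_{\min}$ and $c_{\max}$, such that for all sufficiently small $\delta$,
$$A_-\Big(\frac{\sigma_\theta^2}{n\delta}\Big)^{1/3}\le\log K_T(\delta)\le A_+\Big(\frac{\sigma_\theta^2}{n\delta}\Big)^{1/3}.$$
The lower bound holds already for symmetric i.i.d. learning noise. How small $\delta$ must be may depend on the whole instance, including the network.

*Proof.* The upper bound is Lemma 3.6.

For the lower bound, use the single shock $t_1=1$, $z_1=n/(\alpha\gamma)$. By (8),
$$H(2)\ge H_0:=\log(1+c_{\min}2^{-1-\gamma}).$$
For a large integer $M$, put $Z=4M^2z_1$ and $k=\lfloor\exp(MH_0/(2B_1))\rfloor$.

Take any symmetric i.i.d. noise with variance at most $\sigma_\theta^2$. For $M<m\le2M$ and each agent $i$, let $\mathcal A_{m,i}$ be the event that $\zeta_i(m)\ge Z$ and all other samples up to time $m$ have modulus less than $Z$. These $Mn$ events are disjoint. By Chebyshev's inequality, each has probability at least
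$$\mathbb P(\zeta\ge Z)\,(1-2Mn\sigma_\theta^2/Z^2).$$

Condition on $\mathcal A_{m,i}$ and on the value of $\zeta_i(m)$. The other samples remain independent and centered, with variance at most $\sigma_\theta^2$. Lemma 3.7 applies with $N=m-1$, $T=2$ and $\epsilon=H_0/4$. Summing over $m$ and $i$ gives, for large $M$,

$$\mathbb P\Big(\min_i\|x_i(k)\|\ge e^{MH_0/4}\Big)\ge\tfrac13Mn\,\mathbb P(\zeta\ge Z). \tag{14}$$

Now let $\zeta=\pm Z$ with probability $\sigma_\theta^2/(2Z^2)$ each, and $\zeta=0$ otherwise. The right side of (14) equals $\alpha^2\gamma^2\sigma_\theta^2/(96nM^3)$. It exceeds $\delta$ for
$$M=\Big\lfloor\big(\alpha^2\gamma^2\sigma_\theta^2/(100n\delta)\big)^{1/3}\Big\rfloor .$$
As $\delta\to0$, we have $16Q/(n\delta k)\to0$ and $e^{MH_0/4}\to\infty$. Thus (13) fails at time $k$, and $K_T(\delta)>k$. ∎

**Remark 3.** A fixed noise law can be almost as slow. Suppose it is symmetric, has finite variance, and satisfies $\mathbb P(\zeta\ge z)=\Omega(z^{-q})$ for some $q>2$. Then (14) shows that its own transient time is at least $\exp(\Omega(\delta^{-1/(2q-1)}))$. The exponent tends to $1/3$ as $q\downarrow2$.

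## 5. Examples

These examples are consequences of the theorems; we report no simulations. Both use equal shares and assume $x_*\ne0$ and Assumption 2.3.

### 5.1. Ridge Regression

Let $F_i$ be an expected squared loss with bounded features and square-integrable responses, and let $\theta_*>0$. Sample gradients from independent data satisfy Assumption 2.2(b). Gaussian or sub-exponential learning noise gives the rate $\mathcal O(\frac1{nk})$.

Estimating a covariance from data with exponential tails can be exactly critical. Let $\zeta=\varsigma XY$, where $\varsigma>0$ and $X,Y$ are independent standard Laplace variables. The inequalities $2\sqrt{|XY|}\le|X|+|Y|$ and $\mathbb P(XY>z)\ge\frac14e^{-2\sqrt z}$ give $\lambda_\zeta=2/\sqrt\varsigma$. There is therefore a critical number of agents,
$$n_c=\varsigma\,\alpha\gamma\,\Psi(\gamma)^2 .$$
On every network, the mean-squared error is $\mathcal O(\frac1{nk})$ if $n>n_c$ and grows at least exponentially if $n<n_c$.

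### 5.2. Logistic Regression

Let $F_i$ be a logistic loss and $\theta_*>0$, so that $\mu=\theta_*$. Let $\zeta$ be the difference of two i.i.d. log-normal variables. All its moments are finite, so Lemma 3.2 makes the mean-squared error finite at every step. The iterates converge in probability by Lemma 3.6. Yet by Theorem 4.1(b), the mean-squared error grows at least exponentially, for every network and all admissible stepsizes.

## 6. Conclusions

With a learned regularization parameter, the mean-square behavior of CDSA changes at the noise tail $e^{-2\kappa\sqrt z}$. With equal shares, adding agents lowers $\kappa$ regardless of topology. With unequal shares, the topology can decide between convergence and divergence. Under finite variance the rate holds in probability, after a transient that is exponential in $(n\delta)^{-1/3}$.

We have not settled the boundary $\lambda=2\kappa$, or the sharp constant for asymmetric noise whose lower tail is the heavier one. Learning stepsizes with $\gamma\le1$, nonquadratic learning problems and matrix parameters also remain open.

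## Appendix A. Proof of Lemma 3.1

Let $\bar\zeta(m)=\frac1n\sum_i\zeta_i(m)$ and $S_k=\sum_{m=K}^{k-1}b_{k,m}\bar\zeta(m)$. Since $m>\gamma$, we have $(1+1/m)^{2\gamma}<8$. Thus (7) gives
$$\mathbb ES_k^2\le\frac{8\gamma^2\sigma_\theta^2}{(2\gamma-1)nk}\le\frac{8\gamma\sigma_\theta^2}{nk}.$$
By (6), independence and $b_{k,m}\le\gamma/m$,
$$\mathbb E\|d(k)-S_k\mathbf 1\|^2\le\|d^0(k)\|^2+n\sigma_\theta^2\sum_{m=K}^{k-1}(\gamma/m)^2\rho_w^{2(k-m)}=\mathcal O(k^{-2}).$$
Together these prove the second-moment bound.

Since $S_{k+1}=(1-\gamma_k)S_k+\gamma_k\bar\zeta(k)$, the process $S_k^2+\sigma_\theta^2\sum_{l\ge k}\gamma_l^2$ is a nonnegative supermartingale with mean $\mathcal O(1/k)$. Apply the maximal inequality to it, and Chebyshev's inequality with a union bound to $d(l)-S_l\mathbf 1$. This gives $\mathbb P(\mathcal G_s^c)=\mathcal O(1/s)$.

Finally, each coordinate of $d(l)-d^0(l)$ is a weighted sum of independent centered samples, with squared weights summing to $\mathcal O(1/l)$. For i.i.d. noise with all moments finite, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\|d(l)\|_\infty^q=\mathcal O(l^{-q/2})$ for every $q\ge2$. A union bound proves the last claim. ∎

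## Appendix B. Proof of Lemma 3.3

Work on $\mathcal G_s$, with $k\ge s$ large enough that $\alpha_k\le1/L$. Let $\bar x$ be the average decision and $\hat V=\frac1n\sum_i\|x_i-\bar x\|^2$. Put
$$U(k)=\mathbb E[\|\bar x(k)-x_*\|^2\mid\mathcal Z],\qquad V(k)=\mathbb E[\hat V(k)\mid\mathcal Z],$$
so that $\Delta=U+V$.

An exact gradient step for (1) contracts the distance to $x_*$ by $1-\alpha_k\mu$. Evaluating the local gradients at $x_i$ instead of $\bar x$ changes their average by at most $L\hat V^{1/2}$. On $\mathcal G_s$ we also have
$$\Big\|\frac1n\sum_ic_id_ix_i\Big\|\le\|d\|_\infty\|x_*\|+\frac\mu4\|\bar x-x_*\|+\frac\mu4\hat V^{1/2}.$$
Averaging (3) therefore gives
$$\big\|\mathbb E[\bar x(k+1)\mid\mathcal F(k)]-x_*\big\|\le(1-\tfrac34\alpha_k\mu)\|\bar x-x_*\|+\alpha_k\big(\|d\|_\infty\|x_*\|+2L\hat V^{1/2}\big).$$
The conditional variance of $\bar x(k+1)$ is at most $\alpha_k^2\sigma_x^2(1+2\|x_*\|^2+2\mathcal E(k))/n$.

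Square the last display using $((1-b)y+y')^2\le(1-b)y^2+y'^2/b$, with $b=\frac34\alpha_k\mu\ge\frac3{2k}$. Adding the variance yields
$$U(k+1)\le\Big(1-\frac3{2k}+\mathcal O(k^{-2})\Big)U(k)+\mathcal O(k^{-1})V(k)+\phi_k,$$
where
$$\phi_k=\frac{3\alpha\|x_*\|^2}{\mu k}\|d(k)\|_\infty^2+\frac{\alpha^2\sigma_x^2(1+2\|x_*\|^2)}{nk^2}.$$
Apply $I-\mathbf 1\mathbf 1^T/n$ to (3), and use (5) and the same inequality with $b=1-\rho_w$. For some $A_2>0$,
$$V(k+1)\le\rho_wV(k)+A_2k^{-2}(1+U(k)+V(k)).$$

Let $A_3=2A_2/(1-\rho_w)$ and $V'(k)=\max(V(k)-A_3k^{-2},0)$. For large $k$,
$$V'(k+1)\le\rho_wV'(k)+A_2k^{-2}(U(k)+V'(k)).$$
Thus there are constants $s_0$ and $A_4$ such that $\Phi=U+V'$ satisfies
$$\Phi(k+1)\le\Big(1-\frac5{4k}\Big)\Phi(k)+\phi_k+A_4k^{-3}\qquad(k\ge s\ge s_0).$$
Iterating proves the lemma with
$$\Xi(k)=A_3k^{-2}+\sum_{l=s_0}^{k-1}\Big(\frac{l+1}k\Big)^{5/4}(\phi_l+A_4l^{-3}).$$
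Indeed, Lemma 3.1 gives $\mathbb E\phi_l\le Q/(nl^2)+\mathcal O(l^{-3})$, and $\sum_{l=1}^{k-1}l^{-3/4}\le4k^{1/4}$. ∎

## Appendix C. Proof of Lemma 3.4

*Step 1: comparison with the average shock.* Let $\eta_l=n\rho_w^{\,l-m}$, where $m$ is the latest shock time before $l$. Put $\eta_l=0$ if there is none. Then $\sum_l\eta_l\le Jn/(1-\rho_w)$, and (5) gives
$$|\alpha_l\hat d_i(l)-u_l|\le\eta_lu_l .$$

Fix an integer $s_1\ge1$ with $n\rho_w^{s_1}\le1/2$. Call $l$ *regular* if $\eta_l\le1/2$. The other times lie in $J$ intervals of length at most $s_1$.

At all times, $D_l\le(1+\eta_l)(I+u_lC)$. At regular times, $D_l\ge(1-\eta_l)(I+u_lC)$. At the remaining times, $D_l\ge I\ge(1+c_{\max}u_l)^{-1}(I+u_lC)$. Replacing every $D_l$ by $I+u_lC$ therefore changes $\log v_i(k)$ by amounts of the form allowed in (11).

*Step 2: Perron vectors.* Put $\omega=u/(1+u)$, so that
$$W(I+uC)=(1+u)\,W((1-\omega)I+\omega C).$$
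Since $W^{s_1}>0$ and all $c_i>0$, the last matrix is primitive for $\omega$ in a neighborhood of $[0,1]$. Its Perron root is simple. Its Perron vector $\varphi(\omega)$, normalized to have sum $n$, is therefore positive and smooth, with $\varphi(0)=\mathbf 1$. Hence, for a constant $A$,
$$\varphi(\omega)\le e^{A|\omega-\omega'|}\varphi(\omega')\qquad(\omega,\omega'\in[0,1]).$$

Multiply the matrices $W(I+u_lC)$ successively into $\mathbf 1$, switching at each step to the current Perron vector, and switch back to $\mathbf 1$ at the end. The sequence $u_l$ starts at zero and increases at most $J$ times. The resulting closed path in $\omega$ thus has total variation at most $2J$. Each entry of the product is within a factor $e^{2AJ}$ of $\prod_lr(u_l)$. With Step 1, this proves (11).

*Step 3: comparison with a pattern.* Let $u(t)$ be the profile of the pattern $\big(m_j,(1+1/m_j)^\gamma Z_j\big)$. By (7), $u_l\le u(t)$ for $t\in(l-1,l]$. Hence $\sum_l\log r(u_l)\le H(\infty)$, and (9) gives (12). ∎

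## Appendix D. Proof of Lemma 3.7

Use (10) for the given shocks. Write $d=\hat d+d'$, where $d'$ is the learning error obtained by replacing the $J$ shock samples by zero. All limits below are uniform in the $Z_j$, the $i_j$ and the noise law.

*Step 1: growth of $v$.* The vector $v(l)$ is nondecreasing in each $Z_j$, so for lower bounds we may take $Z_j=N^2z_j$. By (7), the $u_l$ are then bounded uniformly in $N$, and $u_{\lfloor Nt\rfloor}\to u(t)$ for $t\notin\{t_j\}$. They are also bounded away from zero for $m_1<l\le2m_1$.

Thus (11), bounded convergence and $v\ge\mathbf 1$ give constants $a_0,A_0>0$ such that, for each fixed $T'$,

$$\log v_i(l)\ge\max\{a_0(l-m_1)-A_0,\,0\}\qquad(m_1\le l\le2m_1), \tag{15}$$

$$\log v_i(l)\ge NH(T')-o(N)\qquad(l\ge T'N). \tag{16}$$

*Step 2: reduction to averaging.* Return to the actual $Z_j$. Put
$$y_i(l)=\frac{x_i(l)}{v_i(l)},\qquad P_l=\operatorname{diag}(v(l+1))^{-1}WD_l\operatorname{diag}(v(l)).$$
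The matrices $P_l$ are deterministic and row-stochastic. With the $y_i$ stacked as rows, (3) becomes
$$y(l+1)=P_l\big(y(l)-R(l)\big),\qquad R_j(l)=\frac{\alpha_l\big(g_j(l)-c_jd_j'(l)x_j(l)\big)}{[D_l]_{jj}\,v_j(l)}.$$

Write $\operatorname{diam}y=\max_{i,j}\|y_i-y_j\|$. No row-stochastic matrix increases this quantity.

At a regular time, as defined in Appendix C, the diagonal entries of $D_l$ are within a factor $3c_{\max}/c_{\min}$ of one another. A product of the matrices $WD_l$ over $s_1$ consecutive regular times therefore has all entries within a factor $\Lambda=3(3c_{\max}/c_{\min})^{s_1}$ of one another.

Every row of the corresponding product of the $P_l$ then dominates $\Lambda^{-1}v^T/\|v\|_1$, where $v$ is taken at the start of the block. That product contracts the diameter by $1-1/\Lambda$. In any division of a time interval into blocks of length $s_1$, at most $2J$ blocks contain an irregular time. Hence there are $A\ge1$ and $\varrho\in(0,1)$, depending only on $W$, $C$ and $J$, such that

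$$\operatorname{diam}(P_{l-1}\cdots P_{l'}\,y)\le A\varrho^{\,l-l'}\operatorname{diam}y. \tag{17}$$

Define deterministic probability vectors backward from the horizon $k$ by $\pi(k)=\mathbf 1/n$ and $\pi(l)^T=\pi(l+1)^TP_l$. The weighted mean $\hat y(l)=\sum_i\pi_i(l)y_i(l)$ satisfies

$$\hat y(l+1)=\hat y(l)-\sum_j\pi_j(l)R_j(l). \tag{18}$$

*Step 3: an event of probability at least $1/2$.* Put
$$\nu_j(l)=\frac{\alpha_l\|g_j(l)-c_jd_j'(l)x_j(l)\|}{1+\|x_j(l)\|},\qquad \bar\nu(l)=\sum_j\pi_j(l)\nu_j(l).$$
By (5) and Lemma 3.1 applied to $d'$, we have $\mathbb E\nu_j(l)^2\le(2\alpha B/l)^2$ for $l\ge m_1$ and large $N$.

Fix a small $\eta>0$, independent of $N$, and consider the conditions

$$\max_i\|x_i(m_1)-x_*\|\le\eta\|x_*\|,\qquad \sup_{j,\ l\ge m_1}\nu_j(l)\le\eta,\qquad \sum_{l=m_1}^{k-1}\bar\nu(l)\le8\alpha B\log k. \tag{19}$$

No shock has acted by time $m_1$, so the first condition holds with probability tending to one by Lemma 3.6. So does the second, by Chebyshev's inequality and a union bound. The third has probability at least $3/4$ by Markov's inequality. For large $N$, all three hold with probability at least $1/2$.

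*Step 4: induction.* On (19), we claim that for $m_1\le l\le k$,

$$\operatorname{diam}y(l)\le\tfrac12\|\hat y(l)\|,\qquad \min_i\|x_i(l)\|\ge\tfrac18\|x_*\|. \tag{20}$$

Since $v(m_1)=\mathbf 1$, for $\eta\le1/8$ we have $\|\hat y(m_1)\|\ge\|x_*\|/2$ and $\operatorname{diam}y(m_1)\le4\eta\|\hat y(m_1)\|$. Thus (20) holds at $m_1$.

Suppose it holds at all times $l'$ with $m_1\le l'<l$, and put $\beta=\frac32(1+8/\|x_*\|)$. Then
$$\|R_j(l')\|\le\nu_j(l')\,(1+8/\|x_*\|)\,\|y_j(l')\|\le\beta\nu_j(l')\|\hat y(l')\|.$$
If $\beta\eta\le1/2$, equation (18) gives
$$\|\hat y(l'+1)\|\ge e^{-2\beta\bar\nu(l')}\|\hat y(l')\|,\qquad\text{and hence}\qquad \|\hat y(l')\|\le e^{2\beta\eta(l-l')}\|\hat y(l)\|.$$

Take $\eta$ small enough that $\varrho e^{2\beta\eta}\le\sqrt\varrho$. Expanding the recursion for $y$ and using (17), we obtain
$$\operatorname{diam}y(l)\le A\eta\Big(4+\frac{2\beta}{1-\sqrt\varrho}\Big)\|\hat y(l)\|.$$
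For small $\eta$, this proves the first half of (20). It also gives $\|y_i(l)\|\ge\|\hat y(l)\|/2$, so

$$\|x_i(l)\|\ge\tfrac14\|x_*\|\,v_i(l)\exp\Big(-2\beta\sum_{l'=m_1}^{l-1}\bar\nu(l')\Big). \tag{21}$$

For the second half of (20), it suffices to show that the product of the last two factors in (21) is at least $1/2$.

- If $l\le2m_1$, the exponential is at least $e^{-2\beta\eta(l-m_1)}$. The bound follows from (15) once $2\beta\eta\le\min\{a_0,(a_0/A_0)\log2\}$.
- If $l\ge2m_1$, then (19) and $B_1=16\alpha\beta B$ show that the exponential is at least $k^{-B_1}\ge e^{-NH(2t_1)/2}$. The bound follows for large $N$ from (16) with $T'=2t_1$.

This completes the induction. Finally, (21) at $l=k$ and (16) with $T'=T$ give
$$\min_i\|x_i(k)\|\ge k^{-B_1}e^{NH(T)-o(N)}$$
on the event (19), which proves the lemma. ∎
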